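# Simultaneous Clustering and Training in Near-Linear Time: An Approximation Scheme for Mixed Regression and Projective Clustering on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider splitting $N$ instances among $K$ models, and fitting the models, so that the total loss is smallest. For linear regression models with $d$ parameters each, we give a $(1+\varepsilon)$-approximation in time $g(K,d,\varepsilon)\,N\log N$. The data may be arbitrary real numbers: we assume nothing about their distribution, norms, conditioning or bit length, and we need no regularization. For clustering around $K$ flats of dimension $j$ in $\mathbb R^d$, under any $\ell_p$ objective with $1\le p\le\infty$, we obtain the same ratio in time $g(K,j,p,\varepsilon)\,N(d+\log N)$. Small coresets do not exist for these problems, and earlier near-linear schemes for general $K$ and $j$ required the input to lie on a bounded integer grid. We replace coresets by a sunflower theorem for affine functions. It allows many mixtures, each of which fails badly on some instances, to be merged into one mixture that is nearly optimal on the whole dataset. It also yields an approximate Helly theorem for covering points by $K$ slabs. The function $g$ is of tower type.

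## 1. Introduction

When one model cannot fit a dataset, it is natural to partition the data and train one model on each part. Classical analyses assume that the data were drawn from a mixture distribution. Pal et al. (2022) and Sangani et al. (2023) drop this assumption and treat the task as an optimization problem. The basic question then becomes how close to the optimum one can get, on every dataset, in time that scales to large $N$.

The available guarantees depend on the data. Pal et al. (2022) obtain an additive error under bounds on the norms, the cluster sizes and the eigenvalues of each cluster's covariance. Sangani et al. (2023) obtain a multiplicative factor for their algorithm PRESTO. That factor depends on the Lipschitz constant, the regularization strength and the spread of the single-instance losses, so it is not bounded in terms of the number and size of the models. Exact optimization by enumerating partitions takes time $N^{O(Kd)}$.

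Computational geometry meets the same obstacle in *projective clustering*, where the models are affine subspaces. Har-Peled (2004) showed that small coresets do not exist even for two planes in $\mathbb R^3$. He handled that case by a special argument and left the general case open. Later work obtained coresets by restricting the coordinates to bounded integers.

### 1.1. Present Work

We show that none of these restrictions is needed when the models are linear in their parameters and the loss is of regression type.

**An approximation scheme for arbitrary data.** Our algorithm, FLORET, returns exactly $K$ models, discards no instance, and achieves ratio $1+\varepsilon$ in time $g(K,d,\varepsilon)N\log N$ (Theorem 5 and Corollary 6). It covers squared, absolute, Huber and truncated losses, with or without ridge penalties. The components may use different feature maps.

**A substitute for Jensen's inequality.** Averaging good mixtures can produce a bad one. We show that any pool of mixtures can nevertheless be merged into a single mixture. On every possible instance, its loss is at most $1+\varepsilon$ times a fixed weighted average of the pool's losses. This remains true when a small set of pool members, chosen separately for each instance, is left out of the average (Theorem 3).

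**Application to projective clustering.** We obtain a near-linear approximation scheme for $K$ flats of dimension $j$, for every $p\in[1,\infty]$ and any ambient dimension (Theorem 7). To our knowledge, it is the first scheme for unrestricted inputs and general $K,j$ in which the exponent of the input size is independent of $K$, $j$ and $\varepsilon$. We also show that a constant number of points certifies the optimal width of a $K$-slab cover up to a factor $1+\varepsilon$ (Theorem 8).

### 1.2. Related Work

**Mixtures without generative assumptions.** Deciding whether two linear regressors fit the data exactly is NP-hard (Yi et al., 2014). Besides the two works above, Ding et al. (2024) analyze a seeding rule whose ratio depends on a condition number, and Ghosh (2026) studies the convergence of EM in the agnostic setting.

**Projective clustering.** Approximation schemes with running time $N^{g(K,j,\varepsilon)}$ times a polynomial in $d$ are known for $p=\infty$ (Har-Peled & Varadarajan, 2002) and $p=2$ (Deshpande et al., 2006). Near-linear schemes are known for one subspace (Shyamalkumar & Varadarajan, 2012) and for lines (Agarwal et al., 2005; Feldman et al., 2006). Near-linear bicriteria algorithms use more than $K$ flats (Feldman et al., 2007).

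The closest results are those of Edwards & Varadarajan (2005) and Varadarajan & Xiao (2012), refined by Feldman et al. (2020) and Tukan et al. (2022). For integer coordinates bounded by $\Delta$, their bounds contain a power of $\log\Delta$ whose exponent grows with $K$ and $j$. Our operation count does not depend on $\Delta$.

**Techniques that we build on.** The reweighting loop follows Clarkson (1995). Boosting followed by a return to the hypothesis class also appears in proper learning (Bousquet et al., 2020). The rapidly growing coordinate ratios in Appendix A.1 are a form of the universality phenomenon of Bukh et al. (2017) and Pór (2018), and we prove the version that we need. Appendix A.2 uses the standard lexicographic proof of the fractional Helly theorem (Katchalski & Liu, 1979; Matoušek, 2002). Convexity over non-Archimedean fields (Chernikov & Mennen, 2023) guided our intuition. The dimension reductions in Appendix B adapt ideas of Sohler & Woodruff (2018) and Bădoiu et al. (2002).

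## 2. Problem Formulation

We fix notation, state the training problem, and explain why coresets cannot solve it.

### 2.1. Notations

We write $[A]=\{1,\dots,A\}$. There are $N\ge2$ instances. Instance $i$ has a label $y_i\in\mathbb R$ and a feature vector $x_{ik}\in\mathbb R^d$ for each model $k\in[K]$. We stack the parameters as $\theta=(\theta_1,\dots,\theta_K)\in\mathbb R^D$, where $D=Kd$. Superscripts index different points of $\mathbb R^D$. A *form* is an affine function $h:\mathbb R^D\to\mathbb R$.

The letter $g$ denotes a computable function that may change between statements. Running time counts arithmetic operations, comparisons, random draws and loss evaluations.

### 2.2. Problem Statement

Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\psi(ct)\le c^p\psi(t)$ for all $c\ge1$. Examples are $t^p$ and, with $p=2$, the Huber loss and the truncated square. Let $\lambda\ge0$. For regression components, the objective of Sangani et al. (2023) is

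$$\sum_{k\in[K]}\sum_{i\in S_k}\Big[\psi\big(|\langle\theta_k,x_{ik}\rangle-y_i|\big)+\lambda\|\theta_k\|^2\Big], \tag{1}$$

minimized over $\theta$ and over partitions $S_1,\dots,S_K$ of $[N]$. Assigning each instance to its best model turns (1) into $\sum_i f_i(\theta)$, where

$$f_i(\theta)=\min_{k\in[K]}\Big[\psi\big(|\langle\theta_k,x_{ik}\rangle-y_i|\big)+\lambda\|\theta_k\|^2\Big]. \tag{2}$$

The problem of Pal et al. (2022) is the case $\psi(t)=t^2$, $\lambda=0$.

We treat the objectives $F=\sum_i f_i$ and $F=\max_i f_i$ together, and write $\mathrm{OPT}=\inf_\theta F(\theta)$. For $U\subseteq[N]$, we write $F(\theta;U)$ for the objective with the losses indexed by $U$ replaced by zero.

### 2.3. Connection and Difference with Coresets

A coreset is a weighted subset of the data that approximates $F(\theta)$ for every $\theta$. The following example, in the spirit of Har-Peled (2004), shows that it may need every instance.

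Take $K=2$, $\lambda=0$, the squared loss, labels $y_i=0$ and common features $x_i=(R^i,R^{-i})$ with $R$ large. For $\theta_1=(R^{-s},0)$ and $\theta_2=(0,R^s)$, instance $i$ has loss $R^{-2|i-s|}$. Every instance therefore carries almost the entire loss of some mixture.

Each of these mixtures fails on a different instance, while $\theta_1=\theta_2=0$ fits all instances. We will show that such a repair is always available.

## 3. FLORET: A Framework to Solve the Training Problem (1)

We first isolate the property of (2) that we use. We then state two structural theorems and derive the algorithm from them.

**Definition 1.** **(1) Controlled loss:** Let $r,p\ge1$. A function $f:\mathbb R^D\to[0,\infty)$ is *$(r,p)$-controlled* by forms $h_1,\dots,h_r$ if, for all $z,\theta\in\mathbb R^D$ and $c\ge1$,

$$|h_a(z)|\le c\,|h_a(\theta)|\ \text{ for all }a\in[r]\quad\Longrightarrow\quad f(z)\le c^pf(\theta).$$

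**(2) Core and sunflower:** Fix $\delta\in(0,1/2)$ and put $b=D(D+1)/2$. The *core* of a sequence $\theta^1,\dots,\theta^m\in\mathbb R^D$ is the set of points $z$ such that, for every form $h$,

$$|h(z)|\le(1+\delta)\,|h(\theta^s)|\quad\text{for all but at most } b \text{ indices } s.$$

The sequence is a *sunflower* if its core is nonempty.

Sums and minima of controlled losses are controlled by the union of their forms. Hence (2) is $(K+D,\max\{p,2\})$-controlled by its $K$ residuals and the $D$ coordinates of $\theta$.

On the line, a rapidly converging geometric sequence is a sunflower whose core contains its limit.

### 3.1. Merging a Pool of Mixtures

**Existence of sunflowers.** The size bound below does not depend on the magnitudes of the coordinates (proven in Appendix A.1).

**Theorem 2.** *For all $D,m,\delta$ there is a computable $M(D,m,\delta)$ such that every sequence of $M(D,m,\delta)$ points of $\mathbb R^D$, with repetitions allowed, has a subsequence of length $m$ that is a sunflower.*

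**A robust Jensen inequality.** The members of a single sunflower might all fail on the same instance. We therefore find a point that lies in the cores of a constant fraction of all tuples from the pool. This gives our main tool (proven in Appendix A.2).

**Theorem 3.** *For all $D,r,\delta$ there is a computable $\rho\in(0,1)$ with the following property. For any $\theta^1,\dots,\theta^T\in\mathbb R^D$, there are a point $z$ and a probability distribution $\mu$ on $[T]$ such that*

$$f(z)\le\frac{(1+\delta)^p}{1-2\delta}\sum_{t\notin B}\mu(t)\,f(\theta^t) \tag{3}$$

*for every $(r,p)$-controlled loss $f$ and every $B\subseteq[T]$ with $|B|\le\rho T$. A procedure* Merge *finds $z$ in time $gT^{g}$, where $g=g(D,r,\delta)$.*

Neither $z$ nor $\mu$ depends on $f$ or $B$. The omitted values $f(\theta^t)$, $t\in B$, may be arbitrarily large.

### 3.2. The Approximation Algorithm

By Theorem 3, it suffices to build a pool with two properties. Each member should be nearly optimal once some instances are set aside, and each instance should be set aside only rarely. We use two subroutines (proven in Appendix A.3).

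**Proposition 4.** *(1)* Candidates: *Given forms $h_1,\dots,h_s$, one can compute in time $g(s,D,\delta)$ a list $Z\subset\mathbb R^D$ such that, for every $\theta$, some $z\in Z$ has $|h_a(z)|\le(1+\delta)|h_a(\theta)|$ for all $a\in[s]$.*

*(2)* Trim: *Given $z$, $\eta>0$ and positive weights $w_i$ of total $W$, one can compute in time $O(N)$ a set $V$ with $w(V)\le2\eta W$ such that $F(z;V)\le F(z;U)$ whenever $w(U)\le\eta W$.*

**Outline of FLORET.** The parameters are

$$\delta=\frac1{\lceil12p/\varepsilon\rceil},\qquad \eta=\frac{\rho}{8},\qquad T=4\Big\lceil\frac{\log_2N}{\eta}\Big\rceil,\qquad s=\Big\lceil C\,\frac{(D+1)^2r}{\eta}\log\frac{4r}{\eta}\Big\rceil,$$

where $\rho$ comes from Theorem 3 and $C$ is a large absolute constant. Each round generates candidates from a sample of constant size and evaluates them on the full dataset.

**Algorithm 1** The FLORET Algorithm

> **Require:** losses $f_1,\dots,f_N$, each with its $r$ forms; accuracy $\varepsilon$.
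>
> 1. Set $w_i\leftarrow1$ for all $i\in[N]$.
> 2. For $t=1,\dots,T$:
>    - Draw $s$ forms independently. For each, choose $i$ with probability proportional to $w_i$, and then one of its $r$ forms uniformly.
>    - Compute the list $Z$ of Candidates for these forms.
>    - For each $z\in Z$, set $V(z)\leftarrow\mathrm{Trim}(z,w)$.
>    - Let $\theta^t\in Z$ minimize $F(z;V(z))$. Set $V_t\leftarrow V(\theta^t)$ and $R_t\leftarrow F(\theta^t;V_t)$.
>    - Double $w_i$ for every $i\in V_t$.
> 3. Let $\mathcal P$ be the set of $T/2$ rounds with the smallest values $R_t$.
> 4. Return $\hat\theta=\mathrm{Merge}\big((\theta^t)_{t\in\mathcal P}\big)$.

**Approximation guarantee.** The following is our main result (proven in Appendix A.4).

**Theorem 5.** *Let $f_1,\dots,f_N$ be $(r,p)$-controlled losses on $\mathbb R^D$, let $F$ be their sum or their maximum, and let $\varepsilon\in(0,1)$. Algorithm 1 runs in time $g(D,r,p,\varepsilon)\,N\log N$. With probability at least $1-1/N$, it returns $\hat\theta$ with $F(\hat\theta)\le(1+\varepsilon)\mathrm{OPT}$.*

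Applying it to (2) gives the following.

**Corollary 6.** *For every dataset and every $\lambda\ge0$, problem (1) can be approximated within a factor $1+\varepsilon$ in time $g(K,d,p,\varepsilon)\,N\log N$, with probability at least $1-1/N$.*

A ridge penalty charged once per model is also covered, since it is one more controlled loss.

**Discussion on the quality of the guarantee.** Every point that the algorithm constructs is obtained from input coefficients by a number of operations bounded in terms of $D,r,p,\varepsilon$. For rational data and the squared loss, the bit complexity is therefore $g(K,d,\varepsilon)$ times a fixed polynomial in the input length.

Superpolynomial dependence on each of $K$ and $d$ is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Any finite ratio decides whether $\mathrm{OPT}=0$, which is NP-hard for $K=2$ (Yi et al., 2014) and for lines in the plane (Megiddo & Tamir, 1982). Our $g$ is much larger than these results require. It is a tower of exponentials of height $O(D)$, so we make no claim of practical speed.

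The hypothesis on the losses cannot be replaced by convexity of the components. For $x_i\in\mathbb R^2$, the losses $\min_k(\|\theta_k-x_i\|_\infty-\frac12)_+$ can all vanish exactly when $K$ axis-parallel unit squares cover the points. Deciding this is W[1]-hard in $K$ (Marx, 2005). Our theorem does not cover the hinge losses or deep networks in the experiments of Sangani et al. (2023).

## 4. Application to Projective Clustering

A $j$-flat is an affine subspace of dimension $j$. Given $x_1,\dots,x_N\in\mathbb R^d$ and $j<d$, projective clustering asks for $j$-flats $E_1,\dots,E_K$ that minimize the $\ell_p$ norm of the vector $\big(\min_k\mathrm{dist}(x_i,E_k)\big)_{i\in[N]}$. For $p=2$ this is a mixture of principal subspaces. For $p=\infty$ and $j=d-1$ it is the $K$-slab cover problem. In this section, roots and powers count as single operations. Both results below are proven in Appendix B.

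**Theorem 7.** *For every $p\in[1,\infty]$, projective clustering of arbitrary real points can be approximated within a factor $1+\varepsilon$, with probability at least $2/3$, in time $g(K,j,p,\varepsilon)\,N(d+\log N)$.*

No small subset preserves the cost of every solution, but a small subset does certify the optimal radius.

**Theorem 8.** *For all $K,d,\varepsilon$ there is $H$ such that the following holds for every finite $X\subset\mathbb R^d$, every $j<d$ and every $R\ge0$. If each subset of at most $H$ points of $X$ lies within distance $R$ of some union of $K$ $j$-flats, then $X$ lies within distance $(1+\varepsilon)R$ of such a union.*

## 5. Conclusion

For a fixed number of fixed-size regression models, joint clustering and training can be solved to any relative accuracy in near-linear time on every dataset. The same holds for projective clustering in any ambient dimension. Both results rest on the fact that mixtures with different failures can be merged without adding components. It remains open whether the tower can be replaced by an elementary function.

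# Appendix

## A. Proofs of the Technical Results in Section 3

We use three classical theorems.

- **Ramsey's theorem.** If the $k$-subsets of a sufficiently large set are colored with a fixed number of colors, then some subset of prescribed size has all its $k$-subsets of one color. A set whose size is a tower of height $O(k)$ suffices.
- **Helly's theorem.** If finitely many convex sets in $\mathbb R^D$ have empty intersection, then so do some at most $D+1$ of them.
- **The net theorem** (Blumer et al., 1989). For a family of VC dimension at most $v$, a sample of $O((v/\alpha)\log(2/\alpha))$ independent points meets every member of probability greater than $\alpha$, except with probability $2^{-8}$.

### A.1. Proof of Theorem 2

Let $G=\lceil3D/\delta\rceil$, $\Lambda=G^2$ and $\nu=D/G\le\delta/3$. Replace each point $\theta$ by the vector $(\theta,1)\in\mathbb R^{D+1}$, so that forms become linear functionals. We take $M$ large enough that the applications of Ramsey's theorem below leave at least $2D+\max\{(D+1)m+b,\ 2\Lambda+4\}$ vectors. Tuples are always listed in sequence order.

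**Step 1: general position.** By Ramsey's theorem, pass to a subsequence in which, for each $k\le D+2$, either all $k$-tuples are linearly independent or none is. Let $n\in[D+1]$ be the largest $k$ for which all are independent. Then all the vectors lie in the span $E$ of the first $n$.

If $n=1$, all the points coincide, and their common value is in the core. So assume $n\ge2$. Fix a determinant on $E$. Pass to a subsequence in which all $n$-tuples have determinants of one sign, and choose the orientation so that this sign is positive.

**Step 2: large cross-ratios.** For $j\in[n-1]$, write an $(n+2)$-tuple as $(A,u_1,u_2,u_3,u_4,B)$, where $A$ has $j-1$ entries and $B$ has $n-1-j$. Define

$$[u,v]=\det(A,u,v,B),\qquad X_j=\frac{[u_1,u_3]\,[u_2,u_4]}{[u_1,u_2]\,[u_3,u_4]}.$$

Color the tuple by the set of $j$ for which $X_j\ge\Lambda$, and pass to a monochromatic subsequence. We claim that its color is $[n-1]$. It suffices to exhibit, for each $j$, one tuple with $X_j\ge\Lambda$.

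Let $A$ be the first $j-1$ vectors and $B$ the last $n-1-j$. Choose vectors $u_1,\dots,u_L$ between them, with $L=2\Lambda+4$. Put

$$\sigma_i=[u_1,u_i]+[u_i,u_L]>0,\qquad \xi_i=[u_1,u_i]/\sigma_i.$$

Modulo the span of $A$ and $B$, we have $u_i=\sigma_i\big((1-\xi_i)u_1+\xi_iu_L\big)/[u_1,u_L]$. Therefore

$$[u_i,u_k]=\sigma_i\sigma_k(\xi_k-\xi_i)/[u_1,u_L].$$

It follows that $\xi_1<\dots<\xi_L$, and that indices $i_1<i_2<i_3<i_4$ give

$$X_j=\frac{\xi_{i_3}-\xi_{i_1}}{\xi_{i_2}-\xi_{i_1}}\cdot\frac{\xi_{i_4}-\xi_{i_2}}{\xi_{i_4}-\xi_{i_3}}.$$

Both factors are at least $1$. Let $\xi_{i+1}-\xi_i$ be the smallest consecutive gap. If $i\le\Lambda+2$, the indices $(i,i+1,L-1,L)$ make the first factor at least $L-1-i\ge\Lambda$. Otherwise, the indices $(1,2,i,i+1)$ make the second factor at least $i-1\ge\Lambda$. This proves the claim.

**Step 3: coordinates with little cancellation.** Name the remaining vectors, in order,

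$$\alpha_1,\dots,\alpha_{n-1},\quad v_1,\dots,v_{m'},\quad \omega_{n-1},\dots,\omega_1,$$

where $m'\ge nm+b$. For $j\in[n]$, define a linear functional on $E$ by

$$\phi_j(v)=\det(\alpha_1,\dots,\alpha_{j-1},\,v,\,\omega_{n-j},\dots,\omega_1).$$

Every $\phi_j(v_s)$ is positive. For $j<n$ and $s<t$, apply Step 2 with $A=(\alpha_1,\dots,\alpha_{j-1})$, $B=(\omega_{n-j-1},\dots,\omega_1)$ and $(u_1,u_2,u_3,u_4)=(\alpha_j,v_s,v_t,\omega_{n-j})$. This gives

$$\frac{\phi_{j+1}(v_t)}{\phi_j(v_t)}\ \ge\ G^2\,\frac{\phi_{j+1}(v_s)}{\phi_j(v_s)}.$$

Hence, for every $i<j$, the ratio $\phi_j/\phi_i$ grows by a factor of at least $G^2$ from each $v_s$ to the next.

Fix real coefficients $c_1,\dots,c_n$. For a pair $i<j$ with $c_ic_j\ne0$, the ratio $|c_j\phi_j(v_s)|/|c_i\phi_i(v_s)|$ lies in $(1/G,G)$ for at most one $s$. So, for all but at most $\binom n2\le b$ indices $s$, every term other than the largest is at most $1/G$ times the largest. For those $s$,

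$$(1-\nu)\max_j|c_j\phi_j(v_s)|\ \le\ \Big|\sum_jc_j\phi_j(v_s)\Big|\ \le\ (1+\nu)\max_j|c_j\phi_j(v_s)|. \tag{4}$$

In particular the $\phi_j$ are linearly independent, so they form a basis of the dual of $E$.

**Step 4: a point of the core.** Write the last-coordinate functional on $E$ as $\sum_je_j\phi_j$. It equals $1$ at every $v_s$. By (4) and the pigeonhole principle, there are an index $j_0$ and a set $S$ of $m$ indices such that

$$|e_{j_0}\phi_{j_0}(v_s)|\ge\frac1{1+\nu}\qquad\text{for all } s\in S.$$

Let $\bar z\in E$ satisfy $\phi_{j_0}(\bar z)=1/e_{j_0}$ and $\phi_j(\bar z)=0$ for $j\ne j_0$. Its last coordinate is $1$, so $\bar z=(z,1)$ for some $z\in\mathbb R^D$.

Let $h$ be any form, and write its restriction to $E$ as $\sum_jc_j\phi_j$. Then $h(z)=c_{j_0}/e_{j_0}$. By (4), all but at most $b$ indices $s\in S$ satisfy

$$|h(v_s)|\ge(1-\nu)\,|c_{j_0}\phi_{j_0}(v_s)|\ge\frac{1-\nu}{1+\nu}\,|h(z)|\ge\frac{|h(z)|}{1+\delta}.$$

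Thus $z$ is in the core of the subsequence indexed by $S$. ∎

### A.2. Proof of Theorem 3

Set

$$m=\lceil rb/\delta\rceil,\qquad M=M\big(D,(D+1)m,\delta\big),\qquad \beta=\frac{2^{-M}}{D+1},\qquad \rho=\delta\beta.$$

Note that $m\ge b+1$. For $J=(t_1,\dots,t_m)\in[T]^m$, let $C(J)$ be the core of $\theta^{t_1},\dots,\theta^{t_m}$.

**Cores are polytopes.** A point $z$ is in $C(J)$ exactly when, for every $I\subseteq[m]$ of size $b+1$ and every form $h$,

$$|h(z)|\le(1+\delta)\max_{l\in I}|h(\theta^{t_l})|.$$

By the separation theorem, this holds for a fixed $I$ and all $h$ exactly when

$$(z,1)\in(1+\delta)\operatorname{conv}\{\pm(\theta^{t_l},1):l\in I\}.$$

So $C(J)$ is a compact convex set, possibly empty, described by a linear program whose size depends only on $D$ and $m$.

**Some point lies in many cores.** Draw $M$ independent uniform indices from $[T]$. By Theorem 2, one of the at most $2^M$ subsequences of length $(D+1)m$ is a sunflower. All these subsequences have the same distribution. Moreover, the core of a sequence is contained in the core of each of its subsequences. Hence independent uniform $J_0,\dots,J_D\in[T]^m$ satisfy

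$$\Pr\big[C(J_0)\cap\dots\cap C(J_D)\ne\emptyset\big]\ge2^{-M}.$$

When this intersection is nonempty, let $x$ be its lexicographically smallest point. The points lexicographically smaller than $x$ form a convex set. Apply Helly's theorem to that set together with the $D+1$ cores. Since the cores have a common point, some $D$ of them have no common point smaller than $x$. So $x$ is already the smallest point in the intersection of those $D$ cores.

By symmetry, with probability at least $\beta$, the set $C(J_1)\cap\dots\cap C(J_D)$ is nonempty and its smallest point lies in $C(J_0)$. For some fixed $J_1,\dots,J_D$, this smallest point $z$ therefore satisfies

$$\Pr_J[z\in C(J)]\ge\beta. \tag{5}$$

Merge enumerates all $J_1,\dots,J_D$, computes each smallest point, and returns one that lies in the most cores. This requires solving $O(DT^{m(D+1)})$ linear programs of bounded size.

**The distribution.** Choose $J$ uniformly subject to $z\in C(J)$, and let $\mu$ be the law of a uniformly random entry of $J$. Without the conditioning, that entry is uniform on $[T]$. So (5) gives $\mu(t)\le1/(\beta T)$, and hence $\mu(B)\le\delta$.

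By the definition of a core, every form $h$ satisfies

$$\mu\{t:|h(z)|>(1+\delta)|h(\theta^t)|\}\le b/m\le\delta/r.$$

Take a union bound over $B$ and the $r$ forms of $f$. With $\mu$-probability at least $1-2\delta$, we have both $t\notin B$ and $f(z)\le(1+\delta)^pf(\theta^t)$. Since $f\ge0$, inequality (3) follows. ∎

### A.3. Proof of Proposition 4

**Lemma 9.** *Let $q_1,\dots,q_s$ be forms and let $\theta\in\mathbb R^D$. There is $I\subseteq[s]$, indexing forms with linearly independent gradients, such that every solution $z$ of the equations $q_i(z)=0$, $i\in I$, satisfies $|q_a(z)-q_a(\theta)|\le D|q_a(\theta)|$ for all $a\in[s]$.*

*Proof.* For $\tau>0$, put $u_a=\nabla q_a/(|q_a(\theta)|+\tau)$. Among these vectors choose a basis $(u_i)_{i\in I}$ of their span with maximum volume. By Cramer's rule, every $u_a$ is a combination of this basis with coefficients in $[-1,1]$. A solution $z$ has $|\langle u_i,z-\theta\rangle|\le1$ for $i\in I$. Hence $|q_a(z)-q_a(\theta)|\le D(|q_a(\theta)|+\tau)$ for all $a$. There are finitely many sets $I$, so one of them works for arbitrarily small $\tau$. ∎

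**(1) Candidates.** Let $Q=\lceil D(D+1)/\delta\rceil$. We build a search tree of depth $s$ whose nodes carry target vectors $c\in\mathbb R^s$, with $c=0$ at the root.

At each node, for every $I\subseteq[s]$ with independent gradients, compute one solution $z_I$ of the equations $h_i(z)=c_i$, $i\in I$, and add it to $Z$. For every such $I$, every $a\in[s]$ and every integer $k$ with $|k|\le Q$, create a child by replacing $c_a$ with $k\,h_a(z_I)/Q$. The size of the tree is bounded in terms of $s,D,\delta$.

Fix $\theta$. We descend the tree while maintaining a set of *settled* indices, initially empty. Unsettled indices have $c_a=0$, and settled indices satisfy

$$|h_a(\theta)-c_a|\le(\delta/D)\,|h_a(\theta)|.$$

At the current node, apply Lemma 9 to $q_a=h_a-c_a$, and let $z=z_I$. For settled $a$, it gives $|h_a(z)|\le(1+\delta)|h_a(\theta)|$. So if $z$ is not the required candidate, some unsettled $a$ has

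$$|h_a(\theta)|<|h_a(z)|\le(D+1)|h_a(\theta)|.$$

Some integer $k$ with $|k|\le Q$ then satisfies

$$|h_a(\theta)-k\,h_a(z)/Q|\le|h_a(z)|/Q\le(\delta/D)\,|h_a(\theta)|.$$

Moving to that child settles $a$. After at most $s$ moves, we reach the required candidate.

**(2) Trim.** Call $i$ *light* if $w_i\le\eta W$. Order the light instances by decreasing $f_i(z)/w_i$ for the sum objective, and by decreasing $f_i(z)$ for the maximum. Let $V$ be the shortest prefix of weight greater than $\eta W$, or all light instances if there is no such prefix. Then $w(V)\le2\eta W$, and weighted selection finds $V$ in linear time.

Any $U$ with $w(U)\le\eta W$ consists of light instances. If $V$ contains all of them, we are done. Otherwise $w(V)>w(U)$. For the sum, let $\kappa$ be the last ratio in the prefix. Then

$$\sum_{i\in V}f_i(z)-\sum_{i\in U}f_i(z)\ge\kappa\big(w(V\setminus U)-w(U\setminus V)\big)\ge0.$$

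For the maximum, some member of $V$ lies outside $U$, and its loss is at least that of every light instance outside $V$. The instances that are not light lie outside both sets. ∎

### A.4. Proof of Theorem 5

**Good rounds.** Consider the sets of forms

$$\mathcal R(z,\theta)=\{h:\ h(z)^2>(1+\delta)^2h(\theta)^2\},\qquad z,\theta\in\mathbb R^D.$$

Each is the positivity set of a homogeneous quadratic in the $D+1$ coefficients of $h$. These quadratics lie in a vector space of dimension at most $(D+1)^2$, which bounds the VC dimension of the family.

Call a round *good* if its sample meets every $\mathcal R(z,\theta)$ of probability greater than $\eta/(2r)$. By the net theorem, a round is bad with probability at most $2^{-8}$, conditionally on the past. So the probability of more than $T/4$ bad rounds is at most $2^T2^{-8T/4}=2^{-T}\le1/N$.

We claim that in a good round $t$, with weights $w$ of total $W$,

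$$R_t\le(1+\delta)^pF(\theta;U)\qquad\text{for all }\theta\text{ and all }U\text{ with }w(U)\le\eta W/2. \tag{6}$$

Let $z\in Z$ be the candidate that Proposition 4(1) provides for $\theta$. The sample misses $\mathcal R(z,\theta)$, so this set has probability at most $\eta/(2r)$. Thus the set $U'$ of instances with a form in it has weight at most $\eta W/2$. Outside $U'$, we have $f_i(z)\le(1+\delta)^pf_i(\theta)$. Proposition 4(2) now gives

$$R_t\le F(z;V(z))\le F(z;U\cup U')\le(1+\delta)^pF(\theta;U).$$

**Each instance is rarely set aside.** Let $n_i=|\{t:i\in V_t\}|$. The final weight of $i$ is $2^{n_i}$, and the final total weight is at most $N(1+2\eta)^T$. Hence

$$n_i\le\log_2N+3\eta T\le4\eta T=\rho|\mathcal P|. \tag{7}$$

**Merging.** Apply Theorem 3 to the pool indexed by $\mathcal P$, with $f=f_i$ and $B=\{t\in\mathcal P:i\in V_t\}$. The distribution $\mu$ is the same for all $i$. Summing or maximizing over $i$ therefore gives

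$$F(\hat\theta)\le\frac{(1+\delta)^p}{1-2\delta}\sum_{t\in\mathcal P}\mu(t)R_t\le\frac{(1+\delta)^p}{1-2\delta}\max_{t\in\mathcal P}R_t. \tag{8}$$

If at least half the rounds are good, then (6) with $U=\emptyset$ shows that $R_t\le(1+\delta)^p\mathrm{OPT}$ for every $t\in\mathcal P$. The approximation ratio is thus at most

$$\frac{(1+\delta)^{2p}}{1-2\delta}\le e^{6p\delta}\le e^{\varepsilon/2}\le1+\varepsilon.$$

**Running time.** Each round takes time $gN$, and there are at most $g\log N$ rounds. Merge takes time $g(\log N)^g$. This is absorbed into the bound because $(\ln N)^k\le k!\,N$ for every positive integer $k$. ∎

We record one further consequence for Appendix B.

**Lemma 10.** *After running Algorithm 1, choose a round uniformly, and draw an index $i$ according to the weights at the start of that round. For any fixed $\theta$ and $U$, with probability at least $\eta/16$, either $F(\hat\theta)\le(1+\varepsilon)F(\theta;U)$ or $i\in U$.*

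*Proof.* With probability at least $1/2$, at most $T/4$ rounds are bad. Fix such a run. If $w(U)>\eta W/2$ in more than $T/4$ rounds, then $i\in U$ with probability at least $\eta/8$. Otherwise (6) applies in at least $T/2$ rounds, and (8) gives the first alternative. ∎

## B. Proofs of the Results in Section 4

### B.1. Flats inside a Subspace of Bounded Dimension

Let $P\subseteq\mathbb R^d$ be a subspace of dimension $n>j$, identified with $\mathbb R^n$, and let $\Pi$ be the orthogonal projection onto it. For an orthogonal $n\times n$ matrix $O$, write $O\Pi x=(x',x'')\in\mathbb R^j\times\mathbb R^{n-j}$. A matrix $A$ and a vector $c$ define the flat $E=\{x\in P:x''=Ax'+c\}$. Put

$$e(x)=\big(\mathrm{dist}(x,P)^2+\|x''-Ax'-c\|^2\big)^{1/2}.$$

Then

$$\mathrm{dist}(x,E)\le e(x)\le\sqrt{1+\|A\|_{\rm op}^2}\ \mathrm{dist}(x,E). \tag{9}$$

For $\tau>0$, let $\mathcal O$ be a sufficiently fine finite net of orthogonal matrices, depending only on $n$ and $\tau$. Every $j$-flat in $P$ then has such a representation with $O\in\mathcal O$ and $\|A\|_{\rm op}\le\tau$.

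Fix an orientation in $\mathcal O$ for each of the $K$ flats. As a function of $(A_k,c_k)_{k\in[K]}$, the loss $\min_ke_k(x_i)^p$ is controlled, with exponent $p$, by the $K(n-j)$ coordinates of the residuals. For $p=\infty$ we use exponent $1$ and the maximum objective.

Run Theorem 5 for each of the $|\mathcal O|^K$ choices and keep the best solution. By (9), this approximates the best $K$ flats inside $P$ to any desired accuracy, in time $g\,N(d+\log N)$. Here $g$ depends on $K$, $n$, $p$ and the accuracy.

### B.2. Proof of Theorem 7

Let $E_1,\dots,E_K$ be optimal flats. They lie in a linear subspace $L$ of dimension at most $\ell=K(j+1)$. If $d\le\ell$, apply B.1 with $P=\mathbb R^d$. Otherwise we construct a suitable $P$ of bounded dimension, enlarging it arbitrarily if its dimension is at most $j$. Let $\tau\in(0,1)$ be sufficiently small in terms of $p$ and $\varepsilon$.

**Finite $p$.** We use the following result of Shyamalkumar & Varadarajan (2012). In time $g(\ell,p,\gamma)Nd$, one can find, with probability at least $1/2$, an $\ell$-dimensional subspace whose sum of $p$-th powers of distances is within a factor $1+\gamma$ of the minimum. We repeat each call enough times that all calls below succeed with probability at least $0.9$.

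Let $\gamma=\tau^3$ and $P_0=\{0\}$. For $t=0,\dots,\lceil1/\gamma\rceil$, apply this result to the projections of the points onto $P_t^\perp$, and add the resulting subspace to $P_t$ to obtain $P_{t+1}$. The numbers $c_t=\sum_i\mathrm{dist}(x_i,P_t)^p$ are nonincreasing and satisfy

$$c_{t+1}\le(1+\gamma)\sum_i\mathrm{dist}(x_i,P_t+L)^p. \tag{10}$$

Let $\Phi=\sum_i\min_k\mathrm{dist}(x_i,E_k)^p$. Then $c_1\le2\Phi$, and some $t\ge1$ has $c_t-c_{t+1}\le\gamma c_1$. For this $t$, put

$$a_i=\mathrm{dist}(x_i,P_t),\qquad b_i=\mathrm{dist}(x_i,P_t+L),\qquad u_i=\sqrt{a_i^2-b_i^2}.$$

By (10), $\sum_i(a_i^p-b_i^p)\le2\gamma c_1$. If $u_i>\tau a_i$, then $b_i^p\le(1-\tau^2/2)a_i^p$, and so $u_i^p\le a_i^p\le2(a_i^p-b_i^p)/\tau^2$. The other indices contribute at most $\tau c_1$ to $\sum_iu_i^p$. Therefore

$$\sum_iu_i^p\le\tau c_1+4\gamma c_1/\tau^2\le10\tau\Phi.$$

Let $\Pi$ project onto $P_t$, and let $\bar x_i$ be the projection of $x_i$ onto $P_t+L$. Since $\Pi x_i=\Pi\bar x_i$,

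$$\mathrm{dist}(x_i,\Pi E_k)^2\le a_i^2+\mathrm{dist}(\bar x_i,E_k)^2=u_i^2+\mathrm{dist}(x_i,E_k)^2.$$

By Minkowski's inequality, the flats $\Pi E_k$ are within a factor $1+(10\tau)^{1/p}$ of optimal. They have dimension at most $j$ and lie in the last subspace constructed, whose dimension is bounded in terms of $\ell$ and $\tau$. Applying B.1 to that subspace, with a constant number of repetitions, finishes this case.

**The case $p=\infty$: initialization.** Let $R$ be the optimal radius. Choose $\ell$ points greedily, each farthest from the span of its predecessors, and let $P_0$ be their span. We claim that every point is within $2^\ell R$ of $P_0$.

Suppose that all points are within $R$ of a nonzero subspace $L$, and let $x\ne0$ be the longest point. Choose a unit vector $u\in L$ such that the projection of $x$ onto $L$ is a multiple of $u$. Then $\mathrm{dist}(u,\mathrm{span}\,x)\le R/\|x\|$. Every point has $u$-coordinate at most $\|x\|$ in absolute value, so it is within $2R$ of $\mathrm{span}\,x+(L\cap u^\perp)$. Projecting onto $x^\perp$ lowers the dimension by one, and induction proves the claim.

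**The case $p=\infty$: growing the subspace.** Start with $P=P_0$. In each stage, choose the orientations of B.1 uniformly at random, run Algorithm 1 with accuracy $\tau$, and record its flats. Then draw $i$ as in Lemma 10 and replace $P$ by $P+\mathrm{span}\,x_i$.

To analyze a stage, let $\Pi$ project onto the current $P$, and put

$$U=\{i:\ \min_k\mathrm{dist}(x_i,\Pi E_k)>(1+\tau)R\}.$$

Extend each $\Pi E_k$ to a $j$-flat in $P$. By (9) and Lemma 10, with probability at least $|\mathcal O|^{-K}\eta/16$, either the recorded radius is at most $(1+\tau)^3R$ or $i\in U$.

The second alternative can occur only a bounded number of times. Let $y_i$ be a point of $\bigcup_kE_k$ nearest to $x_i$. Among the $y_i$, choose a basis $Y$ of their span with maximum volume. Then $|Y|\le\ell$, and every $y_i$ is a combination of $Y$ with coefficients in $[-1,1]$. The potential $\sum_{y\in Y}\mathrm{dist}(y,P)^2$ never increases and starts at no more than $\ell\,4^{\ell+1}R^2$.

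If $i\in U$, write $x^\perp=x_i-\Pi x_i$. Then

$$2\langle x^\perp,y_i\rangle\ge\|x_i-\Pi y_i\|^2-\|x_i-y_i\|^2>2\tau R^2.$$

Hence $0<\|x^\perp\|\le2^\ell R$, and some $y\in Y$ has a component of size at least $\tau R/(\ell2^\ell)$ along $x^\perp$. Adding $x_i$ to $P$ lowers the potential by at least the square of this amount. This can happen at most $S=\lceil\ell^34^{2\ell+1}/\tau^2\rceil$ times.

A run of $S+1$ stages keeps $\dim P\le\ell+S+1$. It therefore records radius at most $(1+\tau)^3R$ with probability bounded below in terms of $K,j,\tau$. We repeat the run a bounded number of times and return the best solution recorded. ∎

### B.3. Proof of Theorem 8

Choose $\delta\in(0,1/2)$ with $(1+\delta)^2/(1-2\delta)\le1+\varepsilon$. Use B.1 with $P=\mathbb R^d$ and $\tau=\delta$. Let $\rho$ be given by Theorem 3 for the losses $\min_ke_k(x)$, and put $\eta=\rho/(4|\mathcal O|^K)$.

The sets $\{x:\min_k\mathrm{dist}(x,E_k)>R\}$ are intersections of $K$ quadratic inequalities, so their VC dimension is bounded in terms of $K$ and $d$. By the net theorem, there is $H=H(K,d,\varepsilon)$ such that, for any weights on $X$, some subset of at most $H$ points meets every such set carrying more than an $\eta$ fraction of the weight. By hypothesis, some $K$ flats cover this subset within distance $R$. These flats therefore miss at most an $\eta$ fraction of the weight.

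Start with unit weights and repeat this for $T=\lceil\log_2(2|X|)/\eta\rceil$ rounds, doubling the weights of the missed points each time. As in (7), every point is missed at most $4\eta T$ times.

At least $T/|\mathcal O|^K$ of the solutions can be represented with the same orientations and with all $\|A_k\|_{\rm op}\le\delta$. Each point $x$ is missed by at most a $\rho$ fraction of these. For the others, (9) gives $\min_ke_k(x)\le(1+\delta)R$. Theorem 3, with $p=1$, yields $K$ flats such that every $x\in X$ satisfies

$$\min_k\mathrm{dist}(x,E_k)\le\frac{(1+\delta)^2}{1-2\delta}\,R\le(1+\varepsilon)R.\qquad∎$$
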